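# Depth Lower Bounds for Retractions on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast optimizers on the Stiefel manifold $\mathrm{St}(n,p)$ replace the retraction by a few matrix multiplications, at the price of inexact orthonormality. No retraction is a polynomial, but that obstruction disappears once a single scalar division is allowed. We prove two lower bounds that survive non-polynomial operations.

(1) For $n=O(p)$, every exact retraction needs $\Omega(\log\log p)$ sequential rounds of matrix multiplication. This holds with unlimited work per round, and with $p^{2-\delta}$ arbitrary smooth scalar functions of the input supplied for free. A bounded number of rounds requires $\Omega(p^2)$ such functions. The proof rests on a new decoupling lemma for products of polynomial matrices.

(2) For $n\le p^{O(1)}$ and $\epsilon\ge p^{-O(1)}$, the optimal depth for feasibility error $\epsilon$ on steps of constant spectral norm is $\Theta(\log\log(1/\epsilon))$. The optimum is over all stable polynomial-size networks with analytic activations. The iterative Cayley transform, evaluated by repeated doubling, attains it.

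## 1 Introduction

Orthonormal weight matrices help in training both recurrent and convolutional networks (Arjovsky et al., 2016; Bansal et al., 2018). Riemannian optimization maintains the constraint through a retraction, which turns a tangent step into a new orthonormal matrix (Absil et al., 2008). Standard retractions invert or factor a matrix, and these operations parallelize poorly. Li et al. (2020) therefore approximate the Cayley transform by a short fixed-point iteration made of matrix products. Their update is fast, but only approximately orthonormal.

Could a better update of this kind be exact? Ablin & Peyré (2022) observe that no retraction is a polynomial in the step. However, algorithms also compute norms, normalize columns and choose step sizes. The Cayley transform itself is a polynomial divided by one scalar, and a product of $p$ Householder reflections needs only $p$ divisions. The known obstruction thus leaves open an exact retraction on the orthogonal group made of, say, ten matrix products and a few column normalizations.

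Our first contribution rules this out in high dimension. We allow any number of products in each round, and we supply $s$ arbitrary smooth functions of the input at no cost. For $n=O(p)$, Theorem 1 shows that a bounded number of rounds forces $s=\Omega(p^2)$, a constant fraction of the size of the answer. It also determines the best order of feasibility. For $d=O((\log p)^{1/4})$ with a small enough constant, a map of degree $d$ can have error $O(\|\xi\|^{2d})$ at step $\xi$, and $p^{2-\delta}$ free scalars cannot improve this exponent.

Our second contribution treats tall matrices, approximate feasibility, and nonlinearities applied to every entry. Theorem 2 bounds from below the depth of any polynomial-size analytic network that computes an approximate retraction with a dimension-free step radius. For stable networks, the bound is tight down to inverse-polynomial errors.

To our knowledge, these are the first depth lower bounds for retractions that allow non-polynomial operations and assume neither a particular formula nor equivariance. The bounds are asymptotic, and we do not claim that $\log\log p$ is the optimal bound for exact retractions.

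## 2 Related Work

The closest work falls into two groups: inexpensive orthonormal updates, and lower-bound techniques.

Exact parametrizations include products of Householder reflections and their more parallel compact WY form, which still inverts a triangular matrix (Likhosherstov et al., 2021). Inexact updates include the iteration of Li et al. (2020), recently reused by Zangrando et al. (2026). Zhao et al. (2026) compute the orthogonality defect of particular truncated series. Polynomials with a defect of high order are classical in filter design (Butterworth, 1930), and also appear in energy-superconvergent Runge–Kutta methods (Liu & Brio, 2024). These works analyze specific updates. The general impossibility result closest to ours is that of Ablin & Peyré (2022), which corresponds to $s=0$.

Wood (1968) gave obstructions to polynomial maps between spheres. In our terms, these concern one quadratic normalization, whereas we allow almost $p^2$ arbitrary ones. Our first proof measures a polynomial matrix by a codimension, in the spirit of geometric rank (Kopparty et al., 2020; Cohen & Moshkovitz, 2023). It duplicates variables as in the Cauchy–Schwarz arguments of Gowers (2001). Its removal of one variable at a time was suggested by the weak algorithm for free algebras (Cohn, 1985). Our second proof uses the suppression of crossing contractions that underlies asymptotic freeness (Voiculescu, 1991). The rank argument for Theorem 2(a) adapts that of Limaye et al. (2021). The new step there is that every sufficiently regular retraction correlates with a long matrix product.

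## 3 Preliminary

Throughout, $\|\cdot\|$ is the spectral norm, logarithms are in base 2, and $[j]=\{1,\dots,j\}$. The transpose $^\top$ never includes complex conjugation.

### 3.1 Stiefel Manifold

Let $\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$, with $n\ge\max\{p,2\}$. Its tangent space $T_X=\{\xi:X^\top\xi+\xi^\top X=0\}$ has dimension $np-p(p+1)/2\ge np/4$. We fix an arbitrary base point $X$. Any computation that depends only on $X$ is free.

**Definition 1. Approximate retraction:** An approximate retraction is a smooth map $R$ from a neighborhood of $0$ in $T_X$ to $\mathbb R^{n\times p}$, such that $R(\xi)=X+\xi+O(\|\xi\|^2)$. It has *order* $k$ if $R^\top R-I=O(\|\xi\|^k)$. It is *exact* if $R^\top R=I$.

### 3.2 Models of Computation

**Definition 2. Degree and side values:** A map $F$ from a neighborhood of $0$ in $\mathbb R^N$ to $\mathbb R^{n\times p}$ has *type* $(d,s)$ if
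$$F(x)=P(x;a(x)).$$
Here $a$ is a smooth map into $\mathbb R^s$, and $P(x;a)$ is a polynomial of degree at most $d$ in $x$ whose coefficients are smooth in $a$. The entries of $a$ are the *side values*.

A *round* computes any number of products of two affine combinations of available quantities. It can therefore perform any batch of matrix products and entrywise products, together with fixed linear maps. An algorithm with $\Delta$ rounds and $s$ other smooth scalar operations has type $(2^\Delta,s)$, with the outputs of those operations as side values. Normalizing $p$ columns uses $p$ side values. Inverting a $b\times b$ matrix uses $b^2$.

**Definition 3. Analytic network:** A network of depth $\Delta$ has gates in layers $1,\dots,\Delta$. Each gate computes $\varphi(h)$. Its argument $h$ is a real affine combination of the entries of $\xi$ and of gates in earlier layers, shifted so that $h(0)=0$. Its activation $\varphi$ is any real-analytic function near $0$, and may differ between gates. The outputs are real affine combinations of inputs and gates.

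Since $4uv=(u+v)^2-(u-v)^2$, one layer can perform a round. It can also apply reciprocals, square roots or trigonometric functions to every entry, away from their singularities.

Let $\mathcal B_\rho$ be the set of complex $\xi$ with $X^\top\xi+\xi^\top X=0$ and $\|\xi\|\le\rho$.

**Definition 4. Stability:** A network is $(K,\rho)$-*stable* if its weights have absolute value at most $p^K$, and every gate satisfies two conditions: $|h|\le1$ on $\mathcal B_\rho$, and $\varphi$ is holomorphic with $|\varphi|\le1$ on the closed unit disc.

Gates can be rescaled by polynomial factors at the cost of increasing $K$. Stability thus says that the computation stays polynomially bounded, and away from singularities, on complex steps of norm at most $\rho$.

## 4 Algorithms

This section records two known polynomial updates, which our lower bounds show to be optimal. For $\xi\in T_X$, put
$$W=\xi X^\top-X\xi^\top-X(X^\top\xi)X^\top .$$
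Then $W^\top=-W$, $WX=\xi$ and $\|W\|\le3\|\xi\|$. Repeated doubling gives $W,\dots,W^d$ in $\lceil\log d\rceil$ rounds.

### 4.1 Iterative Cayley Transform

After $d-1$ iterations, the scheme of Li et al. (2020) returns
$$R(\xi)=\Big(I+2\sum_{j=1}^d(W/2)^j\Big)X. \tag{1}$$
On $\mathcal B_{1/3}$, this map has norm at most $3$ and lies within $2^{1-d}$ of the Cayley transform. Its feasibility error on real steps in this ball is thus at most $6\cdot2^{-d}$. Doubling computes it by a stable network with $O(dn^3)$ gates. Error $\epsilon$ therefore costs depth $\log\log(1/\epsilon)+O(1)$.

### 4.2 Butterworth Update

Let $P_d$ be the real polynomial with $P_d(0)=1$, all roots in the left half-plane, and $P_d(z)P_d(-z)=1+(-z^2)^d$. With $\gamma=P_d'(0)>0$, set
$$R(\xi)=P_d(W/\gamma)X,\qquad\text{so that}\qquad R^\top R=I+\gamma^{-2d}X^\top(W^\top W)^dX. \tag{2}$$
This approximate retraction has type $(d,0)$ and order $2d$. For $d=3$, it is $(I+W+W^2/2+W^3/8)X$, of order six. Eq.(1) has last coefficient $1/4$ instead, and order four.

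## 5 Complexity Analysis

Our main theorem applies to every local parametrization with many degrees of freedom, whether or not it is a retraction. It assumes no bound on coefficients, derivatives or work.

**Theorem 1.** *Let $F$ have type $(d,s)$ with $d\ge1$, and suppose that $F(x)^\top F(x)=I+O(\|x\|^{2d+1})$. If the differential $\mathrm DF(0)$ has rank $q$, then*
$$s+p\ \ge\ 2^{-14d^4}\Big(\frac q{n^2}\Big)^{d^2}q .$$

For an approximate retraction, $q\ge np/4$. Taking logarithms gives
$$\log\frac{np}{s+p}\le18\,d^4\log\frac{2n}p. \tag{3}$$
Setting $d=2^\Delta$ yields the first corollary. Combining Eq.(3) with Eq.(2) yields the second.

**Corollary 1.** *Fix $\delta\in(0,1]$. Suppose that an exact retraction is computed in $\Delta$ rounds with $s$ side values.*

1. *If $n=O(p)$ and $s\le p^{2-\delta}$, then $\Delta\ge\frac14\log\log p-O(1)$.*
2. *If $n=p^{1+o(1)}$ and $s\le p^{2-\delta}$, then $\Delta\to\infty$.*
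3. *If $n=O(p)$ and $\Delta=O(1)$, then $s=\Omega(p^2)$.*

The side values of an exact retraction need not be smooth at $\xi=0$ itself. One can apply Theorem 1 at any sufficiently nearby point around which they are smooth.

**Corollary 2.** *Fix $\delta\in(0,1]$ and a bound on $n/p$. There is $c>0$ such that, for $1\le d\le c(\log p)^{1/4}$ and $s\le p^{2-\delta}$, the largest order of an approximate retraction of type $(d,s)$ is exactly $2d$.*

Theorem 1 weakens as $n/p$ grows, and it does not restrict algorithms with $p^2$ non-polynomial operations. We cover both situations under the following regularity assumption.

**Assumption 1.** The approximate retraction $R$ extends holomorphically to $\mathcal B_\rho$, with $\|R\|\le K$ there. Moreover, $\|R(\xi)^\top R(\xi)-I\|\le\epsilon$ for all real $\xi\in\mathcal B_\rho$. Here $K\ge1$ is an integer, $0<\rho\le1$ and $0\le\epsilon<1$.

The Cayley and polar retractions satisfy this with $\epsilon=0$ and absolute constants $K,\rho$.

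**Theorem 2.** *Let $n\le p^K$, and let $R$ satisfy Assumption 1. Suppose that an analytic network of depth $\Delta$ with at most $p^K$ gates computes $R$ near $0$. Put*
$$\lambda=\frac{\log\min\{p,1/\epsilon\}}{\log(2/\rho)}.$$
*There are $c,\lambda_0>0$, depending only on $K$, such that for $\lambda\ge\lambda_0$:*

*(a) $\Delta\ge c\log\log\lambda$;*

*(b) if the network is $(K,\rho)$-stable, then $\Delta\ge c\log\lambda$.*

By part (a), no exact retraction with step radius $\rho=p^{-o(1)}$ has polynomial size and constant depth, however ill-conditioned its intermediate computations are. By part (b) and Eq.(1), the optimal stable depth is $\Theta(\log\log(1/\epsilon))$ for constant $\rho\le1/3$ and small $\epsilon\ge p^{-O(1)}$. Neither bound follows by counting degrees, since one analytic gate already has infinite degree.

Both theorems are proved in the appendix.

## 6 Conclusion

On large, nearly square Stiefel manifolds, a bounded number of matrix products cannot give an exact retraction, even with $o(p^2)$ arbitrary smooth scalar operations. Those operations do not even improve the order of feasibility. For errors down to $p^{-O(1)}$, the iterative Cayley polynomial has optimal depth among stable analytic networks, up to a constant factor.

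We leave two questions open. The first is the exact growth rate in Corollary 1. The second is whether Assumption 1 can be removed from Theorem 2(a) for exact retractions with $n=O(p)$.

## A Preliminary

We collect the standard facts used in the two proofs.

**Cones.** A *cone* is a nonempty algebraic subset of $\mathbb C^N$ that is closed under scalar multiplication. The codimension of an algebraic set is that of its largest component. All components of a cone contain $0$, so the affine dimension theorem gives
$$\operatorname{codim}(\mathcal C\cap\mathcal C')\le\operatorname{codim}\mathcal C+\operatorname{codim}\mathcal C'. \tag{4}$$
In particular, $t$ homogeneous equations of positive degree define a cone of codimension at most $t$.

**Deficiency.** Fix a finitely generated subfield $\Bbbk\subset\mathbb C$. For finite complex tuples $u$ and $v\in\mathbb C^N$, put
$$\operatorname{def}(v\mid u)=N-\operatorname{trdeg}\big(\Bbbk(u,v)/\Bbbk(u)\big)\ge0 .$$
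We write $\operatorname{def}(v)$ when $u$ is empty.

- **(F1)** $\operatorname{def}(u,v)=\operatorname{def}(u)+\operatorname{def}(v\mid u)$.
- **(F2)** A nonempty algebraic set $\mathcal Z$ defined over $\Bbbk(u)$ has $\operatorname{codim}\mathcal Z=\min_{v\in\mathcal Z}\operatorname{def}(v\mid u)$.
- **(F3)** Let $\partial$ range over the derivations $\Bbbk(u,v)\to\mathbb C$ that vanish on $\Bbbk(u)$. The vectors $\partial v$ form a subspace of $\mathbb C^N$ of codimension $\operatorname{def}(v\mid u)$. Since the characteristic is zero, each $\partial$ extends to any larger subfield of $\mathbb C$.

**Polarization.** If $G$ is homogeneous of degree $j\ge1$, then
$$\mathrm D^jG[v_1,\dots,v_j]=\sum_{\emptyset\ne S\subseteq[j]}(-1)^{j-|S|}\,G\Big(\sum_{i\in S}v_i\Big). \tag{5}$$

**Bernstein's inequality.** A real polynomial $f$ of degree at most $L$ satisfies $|f'(0)|\le(L/T)\max_{[-T,T]}|f|$.

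**Two-constants theorem.** Let $E$ be a holomorphic matrix function on the unit disc with $\|E\|\le\beta$. If $\|E\|\le\epsilon\le\beta$ on $(-1,1)$, then $\|E(t)\|\le\sqrt{\beta\epsilon}$ for $|t|\le1/3$. Indeed, at such points the diameter has harmonic measure at least $1/2$ in the half-disc.

## B Proof of Theorem 1

Without side values, the top-degree part $F_d$ satisfies $F_d^\top F_d=0$, so it vanishes because it is real. With side values, this identity holds only on a complex cone. That cone may have no nonzero real point, and a complex matrix $V$ with $V^\top V=0$ can have rank $n/2$. We recover positivity by evaluating the two factors at different points, and then choosing those points to be complex conjugates.

### B.1 Decoupling

**Lemma 1.** *Let $A$ and $B$ be matrices of sizes $p\times n$ and $n\times p$, whose entries are homogeneous polynomials of degree $d\ge1$ on $\mathbb C^N$. Let $r,s$ be real numbers with $0<r\le\min\{n,s\}$. Suppose that $\operatorname{rank}A(x)B(x)\le r$ on a cone of codimension at most $s$. Then there are cones $\mathcal C_A,\mathcal C_B$ with*
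$$\operatorname{codim}\mathcal C_A+\operatorname{codim}\mathcal C_B\le(48n/r)^ds$$
*such that $\operatorname{rank}A(x')B(x)\le18^dr$ for all $x'\in\mathcal C_A$ and $x\in\mathcal C_B$.*

*Proof.* Let $\Bbbk$ be generated by the coefficients of $A$ and $B$, and let $G=AB$. Set
$$b=\lceil s/r\rceil,\qquad M=\lceil n/r\rceil,\qquad\sigma=2\cdot4^drb,\qquad\tau=2^dM^drb,\qquad\kappa=M^d\sigma+\tau.$$

**Step 1: A grid of nearly generic directions.** Let $U$ range over $\mathbb C^{p\times b}$. The cone $\{(x,U):G(x)U=0\}$ has codimension at most $s+rb\le2rb$. Consider
$$T(U,y_1,\dots,y_d,x)=\mathrm D^dG(x)[y_1,\dots,y_d]\,U .$$
By Eq.(5) in degree $2d$, $T$ is a linear combination of at most $4^d$ terms $G(z)U$. In each term, $z$ is a nontrivial linear combination of $x,y_1,\dots,y_d$. So $T$ vanishes on a cone of codimension at most $\sigma$, by Eq.(4). By (F2), choose a zero $(U,y_1,\dots,y_d,x_0)$ of deficiency at most $\sigma$.

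For $i=1,\dots,d$ in this order, we replace $y_i$ by a list $Y_i=(y_i^1,\dots,y_i^M)$. We keep $T=0$ for every selection of one vector from each list. At stage $i$, let $w$ be the current tuple without $y_i$. The required equations are linear in $y_i$. Their solution space is defined over $\Bbbk(w)$ and contains $y_i$, so it has codimension at most $\operatorname{def}(y_i\mid w)$. By (F2), we can choose a list of $M$ solutions with
$$\operatorname{def}(Y_i\mid w)\le M\operatorname{def}(y_i\mid w).$$
By (F1), this multiplies the total deficiency by at most $M$.

Write $Y_0=U$ and $Y=(Y_0,\dots,Y_d)$. Later stages do not change earlier lists. Hence
$$\operatorname{def}(Y_0,\dots,Y_i)\le M^i\sigma\quad(0\le i\le d),\qquad\operatorname{def}(Y,x_0)\le M^d\sigma, \tag{6}$$
$$T(U,y_1^{j_1},\dots,y_d^{j_d},x_0)=0\qquad\text{for all }j\in[M]^d. \tag{7}$$

**Step 2: The cone $\mathcal C_B$.** Define $\mathcal C_B$ by the equations
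$$\mathrm D^{|S|}B(x)\big[y_i^{j_i}:i\in S\big]\,U=0\qquad\text{for all }S\subsetneq[d],\ j\in[M]^S. \tag{8}$$
These are homogeneous of positive degree in $x$. There are at most $2^dM^{d-1}nb\le\tau$ scalar equations, so $\operatorname{codim}\mathcal C_B\le\tau$.

For $x\in\mathcal C_B$ and $1\le i\le d$, define a linear map $\Phi_i:\mathbb C^N\to\mathbb C^{n\times bM^{i-1}}$ by placing blocks side by side:
$$\Phi_i(z)=\Big(\mathrm D^iB(x)[y_1^{j_1},\dots,y_{i-1}^{j_{i-1}},z]\,U\Big)_{j\in[M]^{i-1}} .$$
Since $B$ has degree $d$, the map $\Phi_d$ does not depend on $x$. Put $J=\operatorname{Im}\Phi_d$.

**Step 3: The fixed space $J$ captures the column space of $B(x)$.** Fix any $x\in\mathcal C_B$, and let $\Lambda=\operatorname{Im}B(x)$. Write $\Lambda^c$ for the space of $n\times c$ matrices with all columns in $\Lambda$. Say that a subspace $V\subseteq\mathbb C^{n\times c}$ *misses at most $f$* if $V\cap\Lambda^c$ has codimension at most $f$ in $\Lambda^c$. We claim that
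$$J\text{ misses at most }dM^{d-1}\sigma. \tag{9}$$

Put $\Psi_0(U')=B(x)U'$, and $\Psi_i(z^1,\dots,z^M)=(\Phi_i(z^1),\dots,\Phi_i(z^M))$ for $i\ge1$. Fix $0\le i<d$. Eq.(8) gives $\Psi_i(Y_i)=0$. Take any derivation $\partial$ of $\Bbbk(Y_0,\dots,Y_i)$ that vanishes on $\Bbbk(Y_0,\dots,Y_{i-1})$, and extend it to a field containing the entries of $x$. Applying it to $\Psi_i(Y_i)=0$ gives
$$\Psi_i(\partial Y_i)+\Phi_{i+1}(\partial x)=0 .$$
By (F3) and Eq.(6), the vectors $\partial Y_i$ fill a subspace of codimension at most $M^i\sigma$. Thus $\operatorname{Im}\Phi_{i+1}$ contains a subspace of $\operatorname{Im}\Psi_i$ of codimension at most $M^i\sigma$.

Now $\operatorname{Im}\Psi_0=\Lambda^b$ misses nothing. If $\operatorname{Im}\Psi_i$ misses at most $iM^i\sigma$, then $\operatorname{Im}\Phi_{i+1}$ misses at most $(i+1)M^i\sigma$. So $\operatorname{Im}\Psi_{i+1}=(\operatorname{Im}\Phi_{i+1})^M$ misses at most $(i+1)M^{i+1}\sigma$. Induction proves Eq.(9).

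**Step 4: The cone $\mathcal C_A$.** Define
$$\mathcal C_A=\{x':\dim(A(x')J)\le\kappa/M\}.$$
This is a cone, cut out by minors with coefficients in $\Bbbk(Y)$. We show that its codimension is at most $\kappa$.

Let $\mathcal Z$ be the cone of points that satisfy Eq.(7) in place of $x_0$. By (F2), its codimension is at most $\operatorname{def}(x_0\mid Y)$. By Eq.(4) and (F2), there is $x_1\in\mathcal Z\cap\mathcal C_B$ with $\operatorname{def}(x_1\mid Y)\le\operatorname{def}(x_0\mid Y)+\tau$. Hence $\operatorname{def}(Y,x_1)\le\kappa$.

Expand Eq.(7) at $x_1$ by the Leibniz rule. Eq.(8) removes every term in which some derivative falls on $A$. What remains is
$$A(x_1)\Phi_d(y_d^j)=0\qquad\text{for all }j\in[M].$$
The kernel of $z\mapsto A(x_1)\Phi_d(z)$ has codimension $\dim(A(x_1)J)$. It is defined over $\Bbbk(Y_0,\dots,Y_{d-1},x_1)$, and it contains all $M$ vectors of $Y_d$. By (F2) and (F1),
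$$M\dim(A(x_1)J)\le\operatorname{def}(Y_d\mid Y_0,\dots,Y_{d-1},x_1)\le\kappa .$$
So $x_1\in\mathcal C_A$, and $\operatorname{codim}\mathcal C_A\le\operatorname{def}(x_1\mid Y)\le\kappa$.

**Step 5: Counting.** Let $x'\in\mathcal C_A$, $x\in\mathcal C_B$ and $\Lambda=\operatorname{Im}B(x)$. By Eq.(9),
$$bM^{d-1}\operatorname{rank}A(x')B(x)=\dim\big(A(x')\Lambda^{bM^{d-1}}\big)\le\frac\kappa M+dM^{d-1}\sigma .$$
The rank is therefore at most $(2(d+1)4^d+2^d)r\le18^dr$. Finally, $M\le2n/r$ and $rb\le2s$. So the two codimensions sum to at most
$$\kappa+\tau=(2\cdot4^d+2^{d+1})M^drb\le(48n/r)^ds.\qquad\blacksquare$$

**Lemma 2.** *Let $B$ be an $n\times p$ matrix of real homogeneous polynomials of degree $d\ge1$, and let $0<r\le\min\{n,s\}$. Suppose that $\operatorname{rank}B^\top B\le r$ on a cone of codimension at most $s$. Then $\operatorname{rank}B\le18^dr$ on a cone of codimension at most $(48n/r)^ds$.*

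*Proof.* Apply Lemma 1 with $A=B^\top$. Intersect $\mathcal C_B$ with the complex conjugate of $\mathcal C_A$, which is a cone of the same codimension as $\mathcal C_A$. For $x$ in the intersection, $A(\bar x)B(x)=\overline{B(x)}^\top B(x)$ has the same rank as $B(x)$. Eq.(4) bounds the codimension. $\blacksquare$

### B.2 Completing the Proof

We may assume $q>0$. Write $P(x;a(0))=F_0+F_1(x)+\dots+F_d(x)$, with $F_i$ real and homogeneous of degree $i$. Put $F_i=0$ for other indices. Let $a_1,\dots,a_{2d}$ be the homogeneous Taylor terms of $a$ of degrees $1,\dots,2d$. Their common zeros form a cone $\mathcal C\subseteq\mathbb C^N$ of codimension at most $2ds$.

The formal Taylor series of $F(x)-P(x;a(0))$ has entries in the ideal generated by the entries of $a(x)-a(0)$. Comparing Taylor terms of degree at most $2d$, we obtain, for all $x\in\mathcal C$,
$$F_1(x)=\mathrm DF(0)[x],\qquad\sum_iF_i(x)^\top F_{k-i}(x)=0\quad(1\le k\le2d). \tag{10}$$

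Let $e=d(d+1)/2$ and $r=40^{-e}q/(2n)$. Define
$$r_d=r,\qquad s_d=2ds+p,\qquad r_{j-1}=40^jr_j,\qquad s_{j-1}=(50n/r)^js_j .$$
Then $r_j\le r_0=q/(2n)\le p\le\min\{n,s_j\}$ for every $j$.

By downward induction, we construct cones $\mathcal C_j\subseteq\mathcal C$ of codimension at most $s_j$, on which
$$2\sum_{i>j}\operatorname{rank}F_i(x)\le r_j .$$
Take $\mathcal C_d=\mathcal C$. Given $\mathcal C_j$ with $j\ge1$, Eq.(10) for $k=2j$ reads
$$F_j^\top F_j=-\sum_{i>j}\big(F_i^\top F_{2j-i}+F_{2j-i}^\top F_i\big).$$
So $\operatorname{rank}F_j^\top F_j\le r_j$ on $\mathcal C_j$. Lemma 2 gives a cone of codimension at most $(48n/r)^js_j$ on which $\operatorname{rank}F_j\le18^jr_j$. Let $\mathcal C_{j-1}$ be its intersection with $\mathcal C_j$. The required bounds hold because
$$1+2\cdot18^j\le40^j,\qquad1+(48n/r)^j\le(50n/r)^j .$$

The linear map $\mathrm DF(0)$ has rank $q$, so the image of $\mathcal C_0$ has dimension at least $q-s_0$. By Eq.(10), this image consists of $n\times p$ matrices of rank at most $r_0/2$. Such matrices form a variety of dimension at most $r_0(n+p)/2\le q/2$. Hence
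$$\frac q2\le s_0=\Big(\frac{100\cdot40^e\,n^2}q\Big)^e(2ds+p).$$
We have $e\le d^2$, $q\le n^2$, and $4d\cdot100^e\cdot40^{e^2}\le16000^{d^4}\le2^{14d^4}$. Theorem 1 follows. $\blacksquare$

## C Proof of Theorem 2

We show that some high derivative of $R$ correlates with a long product of independent matrices. We then show that no shallow network has such a correlation.

Below, $C$ denotes constants that depend only on $K$. Let $m$ be the largest power of two with $2m\le p$. Since $p\ge2^\lambda$, choosing $\lambda_0$ large ensures $p\le m^2$ and $K\le m$.

### C.1 Multilinear Coefficients

Let $X_1$ and $X_2$ be the first and second blocks of $m$ columns of $X$. For $Z\in\mathbb C^{m\times m}$, the tangent vector $\xi(Z)=[X_2Z,\,-X_1Z^\top,\,0]$ has norm $\|Z\|$. We regard all gates as functions of $Z$. Let $F(Z)$ be the first $m$ columns of $R(\xi(Z))$. Then
$$F(Z)=X_1+X_2Z+O(\|Z\|^2).$$

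Let $Z_1,Z_2,\dots$ be independent Haar orthogonal $m\times m$ matrices. Put $Z_i'=Z_i^\top$ for odd $i$ and $Z_i'=Z_i$ for even $i$, and let $\Pi_j=Z_1'\cdots Z_j'$. For a function $g$ and a set $S\subseteq[j]$, write $g_S=\mathrm D^{|S|}g(0)[Z_i:i\in S]$. If $g$ is holomorphic and bounded by $\beta$ for $\|Z\|\le\rho$, then Cauchy's estimate on a polydisc gives
$$\|g_S\|\le\beta(j/\rho)^{|S|}. \tag{11}$$

A multilinear form $f$ in $(Z_i)_{i\in S}$ has a coefficient tensor $\hat f$ in the orthonormal basis $\prod_{i\in S}\sqrt m\,Z_i'[a_i,b_i]$. Thus $\|\hat f\|_F^2=\mathbb Ef^2$. *Link* $i$ is the pair of indices $(b_i,a_{i+1})$. To *contract* it, set the two indices equal, sum over their common value, and divide by $\sqrt m$. The Cauchy–Schwarz inequality gives two rules.

- Contracting a link does not increase the Frobenius norm.
- Contracting $k$ links that join two tensors gives a norm of at most $m^{-k/2}$ times the product of their norms.

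Let $\mu(f)$ be the Frobenius norm of $\hat f$ after contracting all links $i$ with $i,i+1\in S$. For forms $f_1,\dots,f_r$ on disjoint sets, with $k$ links joining different sets, the rules give
$$\mu(f)\le(\mathbb Ef^2)^{1/2},\qquad\mu(f_1\cdots f_r)\le m^{-k/2}\prod_i\mu(f_i). \tag{12}$$

Finally, define the correlations
$$V_j=\mathbb E\big[F_{[j]}\Pi_j\big]\in\mathbb R^{n\times m}.$$
We use the inner product $\langle V,V'\rangle=\operatorname{tr}(V^\top V')/m$, with norm $|V|$. Then $V_0=X_1$ and $V_1=X_2$ are unit vectors, and $|V_j|\le K(j/\rho)^j$.

### C.2 Feasibility Forces a Long Correlation

**Lemma 3.** *There is $C_0=C_0(K)$ with the following property. If $L\ge1$ is an integer and $\lambda\ge C_0L^2$, then*
$$(4L^2/\rho)^{2L}\le p,\qquad\log m\ge32L^2, \tag{13}$$
*and $|V_j|>1/m$ for some $j$ with $L<j\le2L$.*

*Proof.* For each fixed $C$ and all sufficiently large $C_0$, the hypothesis gives
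$$(CL/\rho)^{4L}\le\min\{p,1/\epsilon\}^{1/4}. \tag{14}$$
Together with $\log m\ge\lambda-2$, this proves Eq.(13).

Let $j\ge2$ be even, and put $E=F^\top F-I$. For real $Z$ with $\|Z\|\le j$, apply the two-constants theorem to $t\mapsto E(t\rho Z/j)$. By Cauchy's estimate, the degree-$j$ Taylor term of $E$, evaluated at $Z$, has norm at most $(3j/\rho)^j\sqrt{(K^2+1)\epsilon}$. By Eq.(5), $\|E_{[j]}\|\le(Cj/\rho)^j\sqrt\epsilon$. Pairing the identity $E_{[j]}=\sum_SF_S^\top F_{S^c}$ with the orthogonal matrix $\Pi_j$ gives
$$\Big|\sum_{S\subseteq[j]}\theta_S\Big|\le(Cj/\rho)^j\sqrt\epsilon,\qquad\text{where }\ \theta_S=\frac1m\,\mathbb E\operatorname{tr}\big(F_S\Pi_jF_{S^c}^\top\big).$$

Suppose first that $S=[i]$, with $0\le i\le j$. The matrices $F_S\Pi_i$ and $F_{S^c}(Z'_{i+1}\cdots Z'_j)^\top$ are independent. The first has mean $V_i$. Since $j$ is even, the second equals $F_{S^c}Z_j^\top Z_{j-1}\cdots$, and it has mean $V_{j-i}$ by the symmetry of derivatives. So $\theta_S=\langle V_i,V_{j-i}\rangle$.

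For any other $S$, call the column index of $F_S$ $b_0$, and call that of $F_{S^c}$ $a_{j+1}$. Take the coefficient tensors of $F_S/\sqrt m$ and $F_{S^c}/\sqrt m$, contract links $0,\dots,j$, and sum over their common row index. The result is $\theta_S/\sqrt m$. As $S$ is not an initial segment, at least three links join the two tensors. The contraction rules, Cauchy–Schwarz in the row index, and Eq.(11) give $|\theta_S|\le K^2(j/\rho)^j/m$.

Consequently, for every even $j\ge2$,
$$\Big|\sum_{i=0}^j\langle V_i,V_{j-i}\rangle\Big|\le(Cj/\rho)^j\Big(\frac1m+\sqrt\epsilon\Big). \tag{15}$$

Suppose that $|V_j|\le1/m$ for all $L<j\le2L$, and put $V(t)=\sum_{i\le L}V_it^i$. For even $j$ with $2\le j\le2L$, the coefficient of $t^j$ in $|V(t)|^2$ differs from the sum in Eq.(15) by at most $2LK(L/\rho)^L/m$. Hence, for real $|t|\le3L$,
$$|V(t)|^2+|V(-t)|^2\le2+(CL/\rho)^{4L}\Big(\frac1m+\sqrt\epsilon\Big)\le4 .$$
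The last step uses Eq.(14) with $C_0$ large. Bernstein's inequality for $f(t)=\langle V(t),V_1\rangle$ now gives $1=f'(0)\le2/3$, a contradiction. $\blacksquare$

### C.3 Proof of Part (a)

Put $Q=(2K+2)\Delta+10$, $k_0=2$ and $k_{\ell+1}=8Qk_\ell^2$. Let $L=k_\Delta\le(16Q)^{2^\Delta}$. It suffices to show $\lambda<C_0L^2$. Suppose otherwise, and take $j$ from Lemma 3.

Write each index as a string of $w=\log m$ bits. Let $t_i=\lfloor w\{i\sqrt2\}\rfloor$, where braces denote the fractional part. We flatten each coefficient tensor into a matrix. For every $i\in S$, the first $t_i$ bits of $b_i$ and the last $w-t_{i-1}$ bits of $a_i$ index rows. All other bits index columns. Let $\operatorname{rr}(f)$ be the rank of this matrix divided by $m^{|S|}$. This quantity is subadditive, and it is multiplicative over disjoint sets. Counting rows and columns gives
$$\operatorname{rr}(f)\le2^{-|\sum_{i\in S}(t_i-t_{i-1})|}\le1 .$$

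For $|S|=k\ge1$, the sum in the exponent is within $k$ of $w(k\sqrt2-z)$ for some integer $z$. The distance from $k\sqrt2$ to the integers is at least $1/(4k)$. Also, $w\ge8k^2$ by Eq.(13). Therefore
$$\operatorname{rr}(f)\le m^{-1/(8|S|)}. \tag{16}$$

We claim that every affine combination $h$ of inputs and gates in layers at most $\ell$ satisfies
$$\operatorname{rr}(h_S)\le m^{-Q+(2K+2)\ell}\qquad\text{whenever }|S|\ge k_\ell .$$
For $\ell=0$, we have $h_S=0$. For a gate $g=\varphi(h)$, the chain rule gives
$$g_S=\sum_{\{S_1,\dots,S_r\}}\varphi^{(r)}(0)\prod_{i=1}^rh_{S_i}, \tag{17}$$
summed over the partitions of $S$. Let $g$ lie in a layer at most $\ell+1$, and let $|S|\ge k_{\ell+1}$. If some part has size at least $k_\ell$, the inductive bound applies to the whole product. Otherwise, there are at least $8Qk_\ell$ parts, and Eq.(16) bounds $\operatorname{rr}$ of the product by $m^{-Q}$. There are at most $j^j\le p$ partitions and at most $p^K$ gates. Summing over both costs a factor of at most $m^{2K+2}$, which proves the claim.

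In particular, every entry $f_{ua}$ of $F_{[j]}$ has $\operatorname{rr}(f_{ua})\le m^{-10}$. The flattening of $\Pi_j[a,b]$ is $m^{-j/2}$ times a zero-one matrix with at most one nonzero entry in each row and column. Its spectral norm is thus $m^{-j/2}$. The nuclear norm of a matrix is at most the square root of its rank times its Frobenius norm, so
$$\big|\mathbb E\,f_{ua}\Pi_j[a,b]\big|\le m^{-5}\|\hat f_{ua}\|_F .$$
Summing over $a$ and applying Cauchy–Schwarz, Eq.(11) and Eq.(13), we obtain
$$|V_j|^2\le m^{-9}\,\mathbb E\|F_{[j]}\|_F^2\le m^{-8}K^2p^2\le m^{-2}.$$
This contradicts Lemma 3. $\blacksquare$

### C.4 Proof of Part (b)

Put $H=12K+6$ and $L=2H^\Delta$. Again it suffices to show $\lambda<C_0L^2$. Suppose otherwise, and take $j$ from Lemma 3.

For $S\subseteq[j]$, let $\nu_\ell(S)$ be the largest number of disjoint intervals of $2H^\ell$ consecutive integers contained in $S$. Let $h$ be an affine combination, with weights at most $p^K$, of inputs and gates in layers at most $\ell$. We claim that
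$$\mu(h_S)\le p^{2K+1}m^{-H\nu_\ell(S)/2}\le m^{-\nu_\ell(S)/2}\qquad\text{whenever }\nu_\ell(S)\ge1. \tag{18}$$
The second inequality follows from $p\le m^2$. The first holds for $\ell=0$, since then $h_S=0$.

For the inductive step, let $g=\varphi(h)$ lie in a layer at most $\ell+1$, and let $\nu_{\ell+1}(S)\ge1$. Consider one partition in Eq.(17). Each part satisfies
$$\mu(h_{S_i})\le(j/\rho)^{|S_i|}\,m^{-\nu_\ell(S_i)/2}.$$
This follows from Eq.(18) if $\nu_\ell(S_i)\ge1$. Otherwise it follows from $|h|\le1$, Eq.(11) and Eq.(12).

Let $k$ be the number of links that join different parts. Each interval counted by $\nu_\ell(S)$ either contains such a link or lies in one part. Hence
$$k+\sum_i\nu_\ell(S_i)\ge\nu_\ell(S)\ge H\nu_{\ell+1}(S).$$
Stability gives $|\varphi^{(r)}(0)|\le r!$. The sum of $r!$ over all partitions counts ordered partitions, so it is at most $j^j$. By Eq.(12) and Eq.(13),
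$$\mu(g_S)\le(j^2/\rho)^j\,m^{-H\nu_{\ell+1}(S)/2}\le p\,m^{-H\nu_{\ell+1}(S)/2}.$$
Summing over at most $p^K$ gates with weights at most $p^K$ proves Eq.(18) for $\ell+1$.

Since $j>L$, we have $\nu_\Delta([j])\ge1$. So every entry $f_{ua}$ of $F_{[j]}$ has $\mu(f_{ua})\le p^{2K+1}m^{-H/2}$. The number $\mathbb E\,f_{ua}\Pi_j[a,b]$ is $m^{-1/2}$ times one entry of the contracted tensor of $f_{ua}$. Each entry of $V_j$ therefore has absolute value at most $\sqrt m\,\max_{u,a}\mu(f_{ua})$, and
$$|V_j|\le n\,p^{2K+1}m^{-H/2}\le m^{6K+2-H/2}=\frac1m .$$
This contradicts Lemma 3. $\blacksquare$
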